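\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lK}{\mathbf{K}}
\newcommand{\lD}{\mathbf{D}}
\newcommand{\lT}{\mathbf{T}}
\newcommand{\KF}{\mathbf{K4}}
\newcommand{\DF}{\mathbf{D4}}
\newcommand{\SF}{\mathbf{S4}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\PP}{\textsf{PP}}
\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\cont}{2^{\aleph_0}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dia}{\mathit{dia}}
\newcommand{\md}{\mathit{md}}
\newcommand{\capk}{\mathrm{cap}_k}
\newcommand{\cA}{\mathcal{A}}

\title{Counting the Completions of a Modal Formula}
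\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A completion of a modal formula is a maximal consistent set, over the formula's
variables, that contains it. Achilleos showed that for $\lK$, $\KF$, $\DF$, and
$\SF$ it is \PSPACE-complete to decide whether a formula has at most one
completion. We show that for these logics polynomial space also suffices to count.
Given a formula and a number $k$ in binary, our procedure returns the number of
completions if it is at most $k$ or infinite, and otherwise reports that it is
finite and larger than $k$. The only infinite value is $\cont$, except in $\SF$,
where $\aleph_0$ also occurs. Comparing the number of completions with $k$ is
\PP-complete for the standard logics with Negative Introspection, and
\EXP-complete for the $\mu$-calculus.
\end{abstract}

\section{Introduction}

Let $l$ be a modal logic and $\varphi$ a formula. A \emph{completion} of $\varphi$
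is a maximal $l$-consistent set of formulas, over the variables of $\varphi$, that
contains $\varphi$. We write $N_l(\varphi)$ for the number of completions, and we
ask which values this number can take and how hard it is to determine. The logics
that we consider are the single-agent extensions of $\lK$ by any of the axioms
$D$, $T$, $4$, and $5$.

Achilleos \cite{Ach} calls $\varphi$ complete when it decides every formula over
its variables, that is, when $N_l(\varphi)\le 1$. His main theorem gives a procedure
for this property and shows that the property is \PSPACE-complete for $\lK$, $\KF$,
$\DF$, and $\SF$. He also proves that it is \coNP-complete in the presence of axiom
$5$. Aceto, Achilleos, Francalanza, and Ing\'olfsd\'ottir \cite{AAFI} extend the
study to fixed points, and find that in the $\mu$-calculus, too, completeness has
the complexity of validity. Subsequent work replaces bisimilarity by
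simulation-based preorders \cite{AACI1,AACI2}.

A test for completeness does not say how far from complete a specification is. If
there are finitely many completions, then the consequences of the specification can
be read off a finite list of finite models. If there are infinitely many, then no
such list exists. We prove the following.

\begin{itemize}
\item For the logics without axiom $5$, one polynomial-space procedure, given
$\varphi$ and $k$ \emph{in binary}, returns $N_l(\varphi)$ if this is at most $k$ or
infinite, and otherwise reports that it is finite and larger than $k$
(Theorem~\ref{thm:main}). The upper bound of \cite{Ach} follows by taking $k=1$.
Some bound $k$ is needed, since in $\lK$ a finite value can be a tower of
exponentials.
\item In $\lK$, $\KF$, and $\DF$, the values are the natural numbers and $\cont$. In
$\SF$ there is one more value, $\aleph_0$, and we characterize the formulas that
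take it (Proposition~\ref{prp:recurrent} and Theorem~\ref{thm:values}).
\item With axiom $5$, all values are finite, and deciding $N_l(\varphi)\le k$ for
binary $k$ is \PP-complete (Theorem~\ref{thm:five}). So here counting is harder than
validity, unless $\PP=\coNP$.
\item For the $\mu$-calculus, deciding whether there are at most $k$ completions, or
finitely many, is \EXP-complete (Theorem~\ref{thm:mu}). The case $k=1$ is the result
of \cite{AAFI}.
\end{itemize}

Listing the models one by one does not give these bounds. There may be exponentially
many to list, each of exponential size, and a list does not tell a large finite
number from an infinite one. Instead, we recognize the infinite cases from the graph
of the types of $\varphi$. In the finite case we show that, if a type has at most
$k$ completions, then $O(|\varphi|\log k)$ further formulas suffice to give a unique
name to every state, up to bisimilarity, that can be reached in its models.

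Related counting questions have been studied before. Niwi\'nski \cite{Niw}
determines the cardinalities of regular sets of infinite trees. Wang \cite{Wang}
shows that a $\mu$-calculus formula with an image-finite model that is infinite
modulo bisimilarity has continuum many non-bisimilar models. The cardinality
statement in Theorem~\ref{thm:mu} is close to his, and our contribution there is the
algorithm. Ghosh and Schwarzentruber \cite{GS} count models of a prescribed size or
shape, without identifying bisimilar ones. We use several classical tools: universal
models and the growth of their antichains \cite{Bel,CZ}, filtration \cite{CZ}, Fine's
frame formulas \cite{Fine}, the Rieger--Nishimura ladder \cite{Rie,Nis}, and
partition refinement \cite{PT}. Arguments adapted from \cite{Ach} are marked where
they occur.

\paragraph*{Overview.}
Section~\ref{sec:back} fixes notation and recalls the results that we use.
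Section~\ref{sec:five} treats Negative Introspection. In Section~\ref{sec:infinity}
we determine, for the other logics, when a formula has infinitely many completions,
and how many it then has. Section~\ref{sec:complexity} contains the lower bound, the
counting procedure, and the main theorem, whose proof is in Section~\ref{sec:proof}.
Table~\ref{tab:results} collects the results. Section~\ref{sec:variations} treats
the $\mu$-calculus and shows that, for arbitrary normal logics, completeness does
not reduce to provability.

\section{Background}\label{sec:back}

For Modal Logic in general, see \cite{BRV,CZ}.

\subsection{Modal Logic}

Formulas are built from variables and $\top$ with $\neg$, $\wedge$, and $\Diamond$.
The other connectives are abbreviations, and
$\Box^{\le j}\psi=\bigwedge_{i=0}^{j}\Box^i\psi$. The size $|\varphi|$ is the number
of distinct subformulas of $\varphi$, and we store formulas with their subformulas
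shared. The modal depth of $\varphi$ is $\md(\varphi)$. The axioms
\[
D:\Diamond\top,\qquad T:\Box p\to p,\qquad 4:\Box p\to\Box\Box p,\qquad
5:\Diamond p\to\Box\Diamond p
\]
correspond to serial, reflexive, transitive, and euclidean accessibility relations.
Until Section~\ref{sec:variations}, a logic $l$ is the normal extension of $\lK$ by
some of these axioms, and an $l$-model is a Kripke model that meets the
corresponding conditions. The logics without axiom $5$ are $\lK$, $\lD$, $\lT$,
$\KF$, $\DF$, and $\SF$. We say that a state \emph{sees} its successors.

\begin{definition}
Let $P$ be a finite set of variables and $\theta$ a formula over $P$. A
\emph{completion} of $\theta$ is a maximal $l$-consistent set of formulas over $P$
that contains $\theta$. The number of completions is $N_l(\theta)$, or simply
$N(\theta)$. We call $\theta$ \emph{complete} if $N(\theta)\le1$.
\end{definition}

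For an input formula $\varphi$, the set $P$ is the set of its variables, and we keep
this $P$ for all auxiliary formulas. The language is countable, so
$N(\theta)\le\cont$. For an input number $k$, we let $\lambda\ge 1$ be the number of
its binary digits, so that $2^\lambda>k$.

\subsection{Bisimulation}

Valuations and bisimulations are taken over $P$. A \emph{point} is a bisimilarity
class of finite pointed $l$-models. For a point $x$, let $S(x)$ be the set of classes
of the successors of the distinguished state in a representative of $x$. This set is
finite and does not depend on the representative. So the points form a Kripke model,
known as the universal model, in which $x$ sees the members of $S(x)$.

Sending each state of a finite $l$-model to its class is a bisimulation. Hence a
point satisfies the same formulas as its representatives, and the points reachable
from finitely many given ones form a finite $l$-model. Moreover, \emph{bisimilar
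points are equal}. In particular, $x$ is determined by its valuation and $S(x)$. We
write $[\theta]$ for the set of points that satisfy $\theta$.

We use two standard facts. Each logic $l$ is sound for $l$-models, and every
$l$-consistent formula holds in a finite $l$-model \cite{CZ}. Finite pointed models
that satisfy the same formulas are bisimilar \cite{HM}.

\begin{lemma}\label{lem:points}
If one of $N(\theta)$ and $|[\theta]|$ is finite, then the two are equal, and the
completions of $\theta$ are the theories of the points in $[\theta]$.
\end{lemma}
\begin{proof}
Distinct points of $[\theta]$ have distinct theories, which are completions.
Conversely, any $m$ distinct completions, for finite $m$, contain $m$ pairwise
contradictory formulas. Each of these holds at a point of $[\theta]$.
\end{proof}

The next lemma is the usual frame-formula construction \cite{Fine}.

\begin{lemma}\label{lem:chi}
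Let $l$ have axiom $4$. For every point $x$ there is a formula $\chi_x$ with
$[\chi_x]=\{x\}$.
\end{lemma}
\begin{proof}
Let $G=\{x\}\cup S(x)$. Choose pairwise contradictory formulas $\delta_y$, for
$y\in G$, such that $\delta_y$ holds at $y$ and determines the valuation. Let
\[
\chi_x=\delta_x\wedge\Box^{\le1}\bigwedge_{y\in G}\Bigl(\delta_y\to
\bigwedge_{z\in S(y)}\Diamond\delta_z\ \wedge\ \Box\bigvee_{z\in S(y)}\delta_z\Bigr).
\]
This holds at $x$. If it holds at $x'$, then by transitivity the pairs $(y',y)$ with
$y'\in\{x'\}\cup S(x')$ and $y'\models\delta_y$ form a bisimulation, so $x'=x$.
\end{proof}

\subsection{The Complexity of Satisfiability}

\begin{theorem}[\cite{Lad,HR}]\label{thm:sat}
Consistency for $l$ is \NP-complete if $l$ has axiom $5$, and \PSPACE-complete
otherwise.
\end{theorem}

Sharing subformulas does not affect the upper bounds: one can name each subformula by
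a fresh variable and assert the definitions under $\Box^{\le\md(\varphi)}$. We also
use that, for $f\in\#\mathsf{P}$, deciding $f(x)\le k$ with $k$ in binary is in \PP,
and that this is \PP-complete when $f$ counts the satisfying assignments of a
propositional formula \cite{Gill}.

\section{Counting and Negative Introspection}\label{sec:five}

We use the flat models of \cite{HR,Ach}. Let
$\rho=\Diamond\top\wedge\bigwedge_{p\in P}(\Box^{\le2}p\vee\Box^{\le2}\neg p)$.

\begin{theorem}\label{thm:five}
Let $l$ have axiom $5$. Then $N_l(\varphi)$ is finite for every $\varphi$. Deciding
whether $N_l(\varphi)\le k$ is \PP-complete for $k$ in binary and \coNP-complete for
$k$ in unary.
\end{theorem}
\begin{proof}
In a euclidean model, accessibility is an equivalence relation on the states that
have a predecessor, and the successors of any state see each other. So the states
reachable from the root in one or more steps form a set $W$ on which accessibility is
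universal. Assign to the pointed model the triple $(v,A,B)$, where $v$ is the
valuation of the root, $A$ is the set of valuations of its successors, and $B$ is the
set of valuations in $W$. Since $B$ consists of the valuations reachable in exactly
two steps, bisimilar models have the same triple. Conversely, models with the same
triple are bisimilar: relate the roots, and relate the states of the two sets $W$ that
have equal valuations.

The triples that occur are those with $A\subseteq B$ such that $A=\emptyset$ implies
$B=\emptyset$, and such that $A\ne\emptyset$ if $l$ has $D$, $A=B$ if $l$ has $4$, and
$v\in A=B$ if $l$ has $T$. Indeed, take $W=B$ and add a root that sees $A$, or use
$v\in B$ as the root if $l$ has $T$. By Lemma~\ref{lem:points}, $N(\varphi)$ is the
number of triples whose models satisfy $\varphi$, and so it is finite.

Let $N'$ be the number of these triples with $|B|\le 2|\varphi|+2+\lambda$. Suppose
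that $N'\ne N(\varphi)$, and take a satisfying triple with a larger $B$. Choose
$B_0\subseteq B$, with $|B_0|\le2|\varphi|+2$, that contains:
\begin{itemize}
\item a member of $A$, and also $v$ if $v\in B$;
\item for every subformula $\Diamond\psi$ of $\varphi$, a witness in $A$ if
$\Diamond\psi$ holds at the root, and a witness in $B$ if it holds in $W$.
\end{itemize}
If $B_0\subseteq B'\subseteq B$, then the triple $(v,A\cap B',B')$ occurs, and it
satisfies $\varphi$ by induction on subformulas. Adding to $B_0$ any subset of
$\lambda$ fixed further elements of $B$ shows that $N'\ge2^\lambda>k$. Therefore, in
all cases, $N(\varphi)\le k$ if and only if $N'\le k$.

The triples counted by $N'$ have polynomial size and can be checked in polynomial
time. This gives membership in \PP. For unary $k$, a list of $k+1$ such triples
certifies a negative answer. For the lower bounds, let $\theta$ be propositional. The
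triples for $\theta\wedge\rho$ are the $(v,\{v\},\{v\})$ with $v\models\theta$. So
$N(\theta\wedge\rho)$ is the number of satisfying assignments of $\theta$.
\end{proof}

\section{Counting and Infinity}\label{sec:infinity}

Without axiom $5$, the first question is whether a formula has finitely many
completions.

\subsection{Completions without Introspection}

The following proof refines the unravelling that is used for $\lD$ and $\lT$ in
\cite{Ach}.

\begin{proposition}\label{prp:K}
Let $\md(\theta)\le d$.
\begin{enumerate}
\item $N_{\lK}(\theta)$ is finite if $\theta\wedge\Diamond^{d+1}\top$ is
$\lK$-inconsistent, and it is $\cont$ otherwise.
\item If $l\in\{\lD,\lT\}$ and $\theta$ is $l$-consistent, then $N_l(\theta)$ is $1$ if
$P=\emptyset$, and it is $\cont$ otherwise.
\end{enumerate}
\end{proposition}
\begin{proof}
By induction on $j$, only finitely many points satisfy $\Box^j\bot$. If $P=\emptyset$,
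then all serial pointed models are bisimilar. This settles the finite cases.

In the other cases, $\theta$ has a model with a path of length $d+1$ from the root.
Unravel this model into a tree and delete the nodes below depth $d$. Let every node of
depth $d$ see the first state of a new infinite path $s_0,s_1,\ldots$, and if $l=\lT$,
add all loops. A node of depth $i$ agrees with the state that it copies on all formulas
of modal depth at most $d-i$. (For $\lT$, this uses that the original model is
reflexive.) So $\theta$ holds at the root, however we decorate the path.

For $\lK$, take $Y\subseteq\mathbb N$, and give $s_j$ an extra successor without
successors exactly when $j\in Y$. The root satisfies $\Diamond^{d+j+2}\Box\bot$ if and
only if $j\in Y$.

For $\lD$ and $\lT$, take $p\in P$ and an infinite set $Y=\{m_1<m_2<\cdots\}$ with
$m_1>d+1$. Let the truth values of $p$ along the path be
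$0\,1^{m_1}\,0\,1^{m_2}\cdots$. For $m>d+1$, let
\[
\zeta_m=\neg p\wedge\Diamond(\Box^{\le m-1}p\wedge\neg\Box^{\le m}p).
\]
Every successor of a tree node reaches $s_0$ within $d+1$ steps, so $\zeta_m$ fails
throughout the tree. On the path, it holds exactly at a $0$ that is followed by a
maximal block of $m$ ones. So $m\in Y$ if and only if the root satisfies
$\Diamond^j\zeta_m$ for some $j$.

In both constructions, different sets $Y$ give different completions.
\end{proof}

For example, in $\lK$ the formula $\Box^j\bot$ has $t_j$ completions, where $t_1=1$ and
$t_{j+1}=2^{t_j}$.

\subsection{Types}

In this subsection, $l\in\{\lK,\KF,\DF,\SF\}$. We call the last three logics
\emph{transitive}.

A \emph{basis} is a finite set $\Delta$ that consists of the variables in $P$ and of
formulas $\Diamond\psi$, among them $\Diamond\top$, where each such $\psi$ is a Boolean
combination of members of $\Delta$. A \emph{$\Delta$-type} is a consistent conjunction
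that has, for each member of $\Delta$, either that member or its negation as a conjunct.
It makes each Boolean combination of members of $\Delta$ true or false. Every point has
one $\Delta$-type, and every $\Delta$-type holds at some point.

Let $\Sigma$ be the basis that consists of $P$, $\Diamond\top$, and the subformulas
$\Diamond\psi$ of the input $\varphi$. Let $n=|\Sigma|\le|\varphi|+1$, and let $d\le n$ be
the largest modal depth in $\Sigma$. By a \emph{type} we mean a $\Sigma$-type. Each
completion contains exactly one type, so
\begin{equation}\label{eq:sum}
N(\varphi)=\sum_{a\text{ makes }\varphi\text{ true}}N(a).
\end{equation}
Let $\dia(a)$ be the set of formulas $\Diamond\psi\in\Sigma$ that $a$ makes true.

\begin{definition}
For types $a$ and $b$, we write $a\leadsto b$ if, for every
$\Diamond\psi\in\Sigma\setminus\dia(a)$, the type $b$ makes $\psi$ false and, when $l$ is
transitive, also makes $\Diamond\psi$ false. A set $F$ of types \emph{supports} $a$ if
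$a\leadsto b$ for all $b\in F$ and, for every $\Diamond\psi\in\dia(a)$, some $b\in F$ makes
$\psi$ true. We let $U_a=\bigcup_{a\leadsto b}[b]$.
\end{definition}

These notions depend on $a$ only through $\dia(a)$. If a point of type $a$ sees one of type
$b$, then $a\leadsto b$. For transitive $l$, the relation $\leadsto$ is transitive, and
$a\leadsto b$ implies $\dia(b)\subseteq\dia(a)$.

For a set $X$ of points, let $X\up=X$ if $l=\lK$, and let
$X\up=X\cup\bigcup_{x\in X}S(x)$ if $l$ is transitive. We call $X$ \emph{closed} if
$X\up=X$. The sets $X\up$, $S(x)$, and $U_a$ are closed. A finite closed set is
\emph{admissible} for $a$ if the set of its types supports $a$. Thus $S(x)$ is admissible
for the type of $x$, and a finite closed set that lies between an admissible set and $U_a$
is admissible.

\begin{lemma}\label{lem:ext}
Let $X$ be a finite closed set of points, and let $F$ be the set of their types.
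\begin{enumerate}
\item If $l\ne\SF$ and $F$ supports $a$, then there is a point $a\bullet X$ of type $a$ with
$S(a\bullet X)=X$.
\item If $l$ is transitive and $C$ is a set of types such that $F\cup C$ supports each member
of $C$, then there are points $x_c$ of type $c$, for $c\in C$, with
$S(x_c)=X\cup\{x_e\mid e\in C\}$. When $C=\{a\}$, we write $a\circ X$ for $x_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with the finitely many points reachable from $X$, including those of $X$. For each
intended type, add a new state that has the valuation of that type and sees $X$. In case 2,
let the new states also see each other and themselves. The result is an $l$-model: where
transitivity is required, it holds because $X$ is closed, and in case 1 for $\DF$ we have
$X\ne\emptyset$ because $\Diamond\top\in\dia(a)$. The old states keep their types.

By induction on modal depth, each new state agrees with its intended type on every member of
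$\Sigma$. For $\Diamond\psi$, the hypothesis says that a successor of intended or old type $b$
satisfies $\psi$ exactly when $b$ makes $\psi$ true, and the definition of support gives the
claim. The required points are the classes of the new states.
\end{proof}

Note that a point given by the lemma may belong to $X$; we shall have to exclude this where it
matters. We record three consequences of the definitions and the lemma.

First, \emph{if $l\ne\SF$, then $x\mapsto S(x)$ is a bijection from $[a]$ onto the sets that
are admissible for $a$.}

Second, for $w\in[a]$ and finite $X\subseteq U_a$, there is a point of type $a$ that sees both
$S(w)$ and $X$, namely
\[
w\oplus X=\begin{cases}
a\bullet(S(w)\cup X\up)&\text{if }l\ne\SF,\\
a\circ(S(w)\cup X\up)&\text{if }l=\SF.
\end{cases}
\]
Hence $U_a$ is finite whenever $[a]$ is. Also, working backwards, every finite
$\leadsto$-path is the sequence of types along a path of points.

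Third, the types themselves, with the relation $\leadsto$ and their own valuations, form a
finite $l$-model, the usual filtration. The set $\{c\mid b\leadsto c\}$ supports $b$, so by
induction on modal depth the state $b$ satisfies the formula $b$. We write $b^*$ for its
class. Then $b^*\in[b]$ and $S(b^*)=\{c^*\mid b\leadsto c\}$.

\begin{lemma}\label{lem:test}
Let $l$ be transitive. A type $a$ is incomplete if and only if there are types $b$ and $c$
such that $b=a$ or $a\leadsto b$, and $b\leadsto c$, and $b\wedge\neg\Diamond c$ is consistent.
\end{lemma}
\begin{proof}
Given such $b$ and $c$, take $y\in[b\wedge\neg\Diamond c]$. Then $y\ne b^*$. If $b=a$, we are
done. Otherwise $a^*\oplus\{y\}$ sees $y$ and $a^*$ does not. If there are no such $b$ and $c$,
then sending each point of $[a]\cup U_a$ to its type is a bisimulation to the model of types,
so $[a]=\{a^*\}$.
\end{proof}

The consistency of $b\wedge\neg\Diamond c$ is the acceptance condition of the CC Procedure of
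\cite{Ach}. The lemma shows that, for transitive logics, it suffices to test it within two steps
of $a$.

\subsection{Completions and Positive Introspection}

In this subsection, $l$ is transitive. An \emph{antichain} is a set of points none of which sees
a different one. A type $a$ is \emph{wide} if $U_a$ contains an infinite antichain. If
$a\leadsto b$ and $b$ is wide, then so is $a$, because $U_b\subseteq U_a$.

\begin{lemma}\label{lem:wide}
If $a$ is wide, then $N(a)=\cont$.
\end{lemma}
\begin{proof}
Fix $w\in[a]$ and an infinite antichain $A\subseteq U_a$ that avoids the finite set $S(w)$. For
finite nonempty $X\subseteq A$, the members of $A$ that $w\oplus X$ sees are exactly those of $X$.
(In $\SF$ the point $w\oplus X$ also sees itself, but it is not in $A\setminus X$, as it sees a
member of $X$.) So for every nonempty $Y\subseteq A$, each finite subset of
\[
\{a\}\cup\{\Diamond\chi_u\mid u\in Y\}\cup\{\neg\Diamond\chi_u\mid u\in A\setminus Y\}
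\]
is satisfiable. These sets extend to pairwise distinct completions.
\end{proof}

A type $a$ is \emph{recurrent} if $a\leadsto a$. In $\SF$, all types are recurrent. For a
recurrent type $a$, let
\[
C=\{b\mid a\leadsto b\leadsto a\},\qquad Z=\bigcup_{b\in C}[b],\qquad Q=U_a\setminus Z .
\]
The set $Q$ is closed, by transitivity of $\leadsto$, and all types in $C$ have the same set
$\dia$. If $X\subseteq U_a$ is finite and closed and contains some $x\in Z$, then
$X\supseteq S(x)$. So the types of $X$, with or without further members of $C$, support every type
in $C$. Hence Lemma~\ref{lem:ext} applies to such an $X$ and to any types from $C$.

\begin{lemma}\label{lem:three}
If $a$ is recurrent and $Z$ contains an antichain of three points, then $a$ is wide.
\end{lemma}
\begin{proof}
Let $A$ be such an antichain. For $X\subseteq A$ with $|X|\ge2$, let
$\langle X\rangle=a\circ X\up$. This point is not in $A\up$, for otherwise some member of $A$ would
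see all of $X$. It sees only itself and $X\up$, and $X\up\cap A=X$. So the four points
$\langle X\rangle$ are distinct and form an antichain in $Z$.

Put $A_0=A$. Given $A_i$, let $A_{i+1}$ consist of the three points $\langle X\rangle$ with
$X\subseteq A_i$ and $|X|=2$, and let $t_i=\langle A_i\rangle$. Then
$A_{i+1}\up=A_{i+1}\cup A_i\up$. For $i<j$, every member of
\[
S(t_j)=\{t_j\}\cup A_j\cup\cdots\cup A_{i+1}\cup A_i\up
\]
lies in $A_{i+1}\up$ or sees a member of $A_{i+1}$. The point $t_i$ does neither, so
$t_i\notin S(t_j)$, and in particular $t_i\neq t_j$. Nor does $t_i$ see $t_j$, since $t_j$ sees the
members of $A_{i+1}$. So the $t_i$ form an infinite antichain.
\end{proof}

Call $x\in Z$ \emph{deficient} if, for some $b\in C$, no point of type $b$ both sees $x$ and is
seen by $x$.

\begin{lemma}\label{lem:deficient}
If $a$ is recurrent and $Z$ has a deficient point, then $a$ is wide.
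\end{lemma}
\begin{proof}
We claim that for every deficient $x$ there is an antichain of two points $y,z\in Z$ such that both
see $x$, the point $y$ is deficient, and every successor of $y$ or $z$ lies in $\{x\}\up$ or sees
$x$. Let $b$ witness that $x$ is deficient, and let $X=\{x\}\up$. By the choice of $b$, a point of
type $b$ that sees $x$ is not in $X$.

If $l\ne\SF$, let $y=b\bullet X$ and $z=b\circ X$. Neither is in $X$. So $y$ is irreflexive, hence
deficient and different from $z$, and neither point sees the other.

If $l=\SF$, then $x$ is reflexive, so its type $c$ differs from $b$. Let $y=b\circ X$. Let $z$ and
$\hat z$, of types $b$ and $c$, be the points that Lemma~\ref{lem:ext} gives for $X$ and $\{b,c\}$.
Then $y,z\notin X$, and $\hat z\notin X$ because $\hat z$ sees $z$. We have $S(y)=X\cup\{y\}$ and
$S(z)=X\cup\{z,\hat z\}$. Thus $y$ does not see $\hat z$, so $y\ne z$ and $y$ does not see $z$.
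It follows that $y\notin S(z)$ as well. Every point of type $c$ that $y$ sees is in $X$, and so does
not see $y$. Hence $y$ is deficient, and the claim is proved.

Apply the claim to a deficient point to get $y,z$, and then to $y$ to get $y',z'$. The point $z$ is
not in $\{y\}\up$ and does not see $y$, so it is not a successor of $y'$ or $z'$. Since $y'$ and $z'$
see $y$, the point $z$ neither equals nor sees them. So Lemma~\ref{lem:three} applies to
$\{y',z',z\}$.
\end{proof}

One case remains, and it is the source of the value $\aleph_0$.

\begin{lemma}\label{lem:ladder}
Let $l=\SF$ and $C=\{a\}$, and let $\cA=\{S(x)\cap Q\mid x\in Z\}$. If $|\cA|\ge3$, then $a$ is wide.
Otherwise $Q$ is finite, and $N(a)=1$ if $|\cA|=1$, while $N(a)=\aleph_0$ if $|\cA|=2$.
\end{lemma}
\begin{proof}
For $A=S(x)\cap Q$, the types of $A$ together with $a$ are the types of $S(x)$, so $a\circ A$ exists.
The points $a\circ A$, for $A\in\cA$, are distinct and form an antichain. If $|\cA|\ge3$, then
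Lemma~\ref{lem:three} applies.

Let $|\cA|\le2$. Each $u\in Q$ is seen by $a^*\oplus\{u\}$, so $Q=\bigcup\cA$ is finite. The point
$a^*\oplus Q$ shows that $Q\in\cA$. If $\cA=\{Q\}$, then $Z\times Z$ together with the identity is a
bisimulation, so $N(a)=1$.

Now let $\cA=\{A,Q\}$ with $A\subsetneq Q$. We show that $Z$ is the Rieger--Nishimura ladder. Define
\[
e_0=a\circ A,\qquad e_j=a\circ\bigl(Q\cup\{e_i\mid 0\le i\le j-2\}\bigr)\quad\text{for }j\ge1 .
\]
These points are distinct, by induction on $j$. Indeed, for $j\ge1$ the point $e_j$ sees all of $Q$,
unlike $e_0$, and for $1\le m<j$ it sees $e_{m-1}$, unlike $e_m$.

Next we show, by induction on $|S(x)|$, that every $x\in Z$ is some $e_j$. If $S(x)\cap Q=A$, then the
same holds for every point of $S(x)\cap Z$. Relating all these points to $e_0$, and adding the
identity, gives a bisimulation, so $x=e_0$. Otherwise $Q\subseteq S(x)$. A point $y\ne x$ of
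$S(x)\cap Z$ has the valuation of $x$, so $S(y)\subsetneq S(x)$. Hence $y$ does not see $x$, and $y$ is
some $e_i$. So $Y=S(x)\setminus\{x\}$ is closed and has the form $Q\cup\{e_i\mid i\in I\}$. There are
two possibilities.
\begin{itemize}
\item $I=\{0,\ldots,m\}$ for some $m\ge-1$. Let $j=m+2$.
\item $I=\{0,\ldots,m-2\}\cup\{m\}$ for some $m\ge1$. Let $j=m$.
\end{itemize}
In both cases $S(e_j)=Y\cup\{e_j\}$. So the identity together with $(x,e_j)$ is a bisimulation, and
$x=e_j$.

Every formula holds at finitely many or at cofinitely many $e_j$. This is clear for variables, and
Boolean operations preserve it. If $\psi$ holds at some point of $Q\cup Z$, then $\Diamond\psi$ holds at
$e_j$ for all large $j$, and otherwise it holds at none. Now let $\Gamma$ be a completion of $a$. If some
$\psi\in\Gamma$ holds at only finitely many $e_j$, then $\Gamma$ is the theory of one of them, by
Lemma~\ref{lem:points} for $a\wedge\psi$. Otherwise, by maximality, $\Gamma$ is the set of formulas that
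hold at cofinitely many $e_j$. So $N(a)=\aleph_0$.
\end{proof}

\begin{proposition}\label{prp:recurrent}
Let $l$ be transitive, and let $a$ be recurrent and incomplete. Then $N(a)=\aleph_0$ if $l=\SF$ and the
following conditions hold:
\begin{enumerate}
\item[(i)] there is no type $b\ne a$ with $a\leadsto b\leadsto a$;
\item[(ii)] every type $b\ne a$ with $a\leadsto b$ is complete;
\item[(iii)] for all types $b,c\ne a$ with $a\leadsto b$ and $a\leadsto c$, at most two of the four
formulas $a\wedge(\neg)\Diamond b\wedge(\neg)\Diamond c$ are consistent.
\end{enumerate}
In every other case $a$ is wide, and so $N(a)=\cont$.
\end{proposition}
\begin{proof}
Suppose that $a$ is not wide. By Lemma~\ref{lem:deficient}, no point of $Z$ is deficient, so each sees
points of all types in $C$. If each also saw all of $Q$, then equality of types on $Z$, together with the
identity on $Q$, would be a bisimulation, and $a$ would be complete. So some $x\in Z$ does not see some
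$u\in Q$. Let $X=\{x,u\}\up$, and let $y$ be $a\bullet X$ if $l\ne\SF$ and $a\circ X$ if $l=\SF$. We have
$y\notin\{u\}\up$ because $Q$ is closed, and $y\notin\{x\}\up$ because $y$ sees $u$. So no point of $X$
sees $y$. Since $y$ is not deficient, $l=\SF$ and $C=\{a\}$. By Lemma~\ref{lem:ladder}, $|\cA|=2$ and
$N(a)=\aleph_0$.

This already shows that every incomplete recurrent type has infinitely many points. By
Lemma~\ref{lem:ladder}, it remains to check that, for $l=\SF$ and under (i), $|\cA|\le2$ is equivalent to
the conjunction of (ii) and (iii). If $|\cA|\le2$, then $Q$ is finite. The types in (ii) then have finitely
many points and are recurrent, so they are complete. Under (ii), the points of $Q$ are the $b^*$ for these
types $b$, and a point sees $b^*$ exactly when it satisfies $\Diamond b$. Any three distinct sets can be
told apart by the membership of two elements. So under (ii), condition (iii) says that $|\cA|\le2$.
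\end{proof}

This determines $N(a)$ for every type in $\SF$. For the other two logics we have the following.

\begin{proposition}\label{prp:K4}
Let $l\in\{\KF,\DF\}$ and let $a$ be a type. If every recurrent type $b$ with $a\leadsto b$ is complete,
then $N(a)$ is finite. Otherwise $N(a)=\cont$.
\end{proposition}
\begin{proof}
If some such $b$ is incomplete, then $b$ is wide, and hence so is $a$. For the first claim, use induction on
the size of $\{a\}\cup\{b\mid a\leadsto b\}$. If $a$ is recurrent, then it is complete. If not, then every $b$
with $a\leadsto b$ satisfies the assumption and has a smaller such set. So $U_a$ is finite, and finitely many
sets are admissible for $a$.
\end{proof}

\subsection{Completions and Modal Logics}

\begin{theorem}\label{thm:values}
The set of values of $N_l$ is $\mathbb N\cup\{\cont\}$ for $\lK$, $\KF$, and $\DF$. It is
$\mathbb N\cup\{\aleph_0,\cont\}$ for $\SF$, it is $\{0,1,\cont\}$ for $\lD$ and $\lT$, and it is $\mathbb N$
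for the logics with axiom $5$.
\end{theorem}
\begin{proof}
No other values occur, by (\ref{eq:sum}), Theorem~\ref{thm:five}, and Propositions~\ref{prp:K},
\ref{prp:recurrent}, and~\ref{prp:K4}. Proposition~\ref{prp:K} gives the three values for $\lD$ and $\lT$, and
the value $\cont$ for $\lK$. If a propositional $\theta$ has $m$ satisfying assignments, then
$\theta\wedge\Box\bot$ has $m$ completions in $\lK$ and $\KF$, and $\theta\wedge\rho$ has $m$ completions in
$\DF$, in $\SF$, and with axiom $5$.

For transitive $l$, take $\varphi=p$. The types $p\wedge\Diamond\top$ and $\neg p\wedge\Diamond\top$ lie in the
same set $C$, so a single reflexive state gives a deficient point. Hence these types are wide and
$N(p)=\cont$. Finally, in $\SF$ take $\varphi=p\wedge\neg\Diamond(\neg p\wedge\Diamond p)$. Exactly one type $a$
makes $\varphi$ true, and $C=\{a\}$. The set $Q$ consists of the single point that satisfies $\Box\neg p$, and
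$\cA=\{\emptyset,Q\}$. So $N(\varphi)=\aleph_0$.
\end{proof}

\section{The Complexity of Counting}\label{sec:complexity}

We now show that, without axiom $5$, the counting problems of Table~\ref{tab:results} have the complexity of
provability. Hardness is under polynomial-time many-one reductions.

\begin{table}[t]
\centering
\begin{tabular}{|r|c|c|c|}
\hline
Logic & Values of $N$ & $N\le k$, binary $k$ & $N$ finite; $N\le\aleph_0$\\
\hline
$\lK,\KF,\DF$ & $\mathbb N\cup\{\cont\}$ & \PSPACE-complete & \PSPACE-complete\\
$\SF$ & $\mathbb N\cup\{\aleph_0,\cont\}$ & \PSPACE-complete & \PSPACE-complete\\
$\lD,\lT$ & $\{0,1,\cont\}$ & \PSPACE-complete & \PSPACE-complete\\
with axiom $5$ & $\mathbb N$ & \PP-complete & always true\\
\hline
\end{tabular}
\caption{The number of completions and the complexity of bounding it. For $\lD$ and $\lT$, the hardness comes
only from recognizing inconsistent formulas.}
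\label{tab:results}
\end{table}

\subsection{A Lower Bound}

\begin{theorem}\label{thm:hard}
Let $l$ not have axiom $5$. It is \PSPACE-hard to decide whether $N_l(\varphi)$ is finite, whether it is at most
$\aleph_0$, and, for each fixed $k$, whether it is at most $k$. If $l\in\{\lK,\KF,\DF,\SF\}$, then for each value
$\kappa$ of $N_l$ it is \PSPACE-hard to decide whether $N_l(\varphi)=\kappa$.
\end{theorem}
\begin{proof}
We map $\varphi$ to a formula $\varphi'$ that has $\cont$ completions if $\varphi$ is consistent, and none
otherwise. Let $p$ and $q$ be fresh. For $\lD$ and $\lT$, take $\varphi'=\varphi\wedge(p\vee\neg p)$. For the other
logics, obtain $\varphi^q$ from $\varphi$ by recursively replacing $\Diamond\psi$ with $\Diamond(q\wedge\psi^q)$. Let
$\varphi'=q\wedge\varphi^q\wedge(p\vee\neg p)$, with the further conjunct $\Box^{\le1}(q\to\Diamond q)$ if $l=\DF$.

In an $l$-model of $\varphi'$, the reachable states that satisfy $q$ form an $l$-model of $\varphi$. Conversely, take
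an $l$-model of $\varphi$ and make $q$ true everywhere. By the proof of Theorem~\ref{thm:values}, there is an infinite
antichain $u_0,u_1,\ldots$ of $\SF$-points over $\{p\}$. For $Y\subseteq\mathbb N$, add the $\SF$-model generated by
$\{u_i\mid i\in Y\}$, with $q$ false, and let every old state see every added state. This is an $l$-model of
$\varphi'$, and its root satisfies $\Diamond(\neg q\wedge\chi_{u_i})$ if and only if $i\in Y$. So $\varphi'$ is as
required. By Theorem~\ref{thm:sat}, this proves the first claim, and the second for $\kappa=\cont$.

For $\kappa<\cont$, fix $\theta$ with $N(\theta)=\kappa$. We may assume that no variable of $\theta$ is in the set $P'$
of variables of $\varphi'$. Let
\[
\theta'=\theta\wedge\Box^{\le\md(\theta)+1}\bigwedge_{r\in P'}\neg r .
\]
By transitivity, or by Proposition~\ref{prp:K} if $l=\lK$, the models of $\theta'$ are the models of $\theta$ in which
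the variables of $P'$ are false at all reachable states. So under $\theta'$ these variables can be replaced by $\bot$,
and the completions of $\theta'$ correspond to those of $\theta$. Therefore $N(\theta'\vee\varphi')=\kappa$ if and only
if $\varphi$ is inconsistent.
\end{proof}

\subsection{Upper Bounds}

For a cardinal $\kappa$, let
\[
\capk(\kappa)=\begin{cases}
k+1&\text{if }k<\kappa<\aleph_0,\\
\kappa&\text{otherwise.}
\end{cases}
\]

\subsubsection*{The Counting Procedure for a type $a$}

Let $l\in\{\lK,\KF,\DF,\SF\}$. A type is \emph{reachable} if it ends a $\leadsto$-path of positive length from $a$. For a
basis $\Delta\supseteq\Sigma$, a $\Delta$-type is reachable if its restriction to $\Sigma$ is. For $B\subseteq U_a$, let
\[
U^B=\{u\in U_a\mid \{u\}\up\cap B=\emptyset\},
\]
which is the largest closed subset of $U_a$ that avoids $B$. The procedure, given in Table~\ref{tab:procedure}, first
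disposes of the infinite cases. It then enlarges the basis until the $\Delta$-types can serve as names for the points of
$U_a$. Finally, it describes each admissible set by a short list of points that the set avoids.

\begin{table}[t]
\centering
\begin{tabular}{|r|p{.74\textwidth}|}
\hline
Infinity: & Use Proposition~\ref{prp:K}, \ref{prp:recurrent}, or~\ref{prp:K4}, with Lemma~\ref{lem:test}, to decide whether
$N(a)$ is infinite. If so, return its value. Otherwise, if $l=\SF$, return $1$.\\[3pt]
Start: & Set $\Delta:=\Sigma$.\\[3pt]
Refinement: & While there are a reachable $\Delta$-type $e$ and a $\Delta$-type $f$ such that $e\wedge\Diamond f$ and
$e\wedge\neg\Diamond f$ are both consistent, add one such $\Diamond f$ to $\Delta$.\\
& If $(n+1)\lambda$ formulas have been added, stop and return $k+1$.\\[3pt]
Count: & Let $m$ be the number of distinct sets $U^B$, with $B\subseteq U_a$ and $|B|\le\lambda$, that are admissible for $a$.
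Return $\min\{m,k+1\}$.\\
\hline
\end{tabular}
\caption{The Counting Procedure on a type $a$ and a bound $k$, for $l\in\{\lK,\KF,\DF,\SF\}$.}
\label{tab:procedure}
\end{table}

\begin{theorem}\label{thm:main}
Let $l\in\{\lK,\lD,\lT,\KF,\DF,\SF\}$. Given a formula $\varphi$ and a number $k$ in binary, one can compute
$\capk(N_l(\varphi))$ in polynomial space.
\end{theorem}
\begin{proof}[Sketch of Proof]
We run the procedure on each type in (\ref{eq:sum}). When $N(a)$ is finite, the points of reachable types outnumber these
types by at most $(n+1)\log_2N(a)$, and this bounds the number of refinements. If an admissible set needs a list $B$ of more
than $\lambda$ points, then the short sublists of $B$ already give more than $k$ admissible sets. The complete proof is in
Section~\ref{sec:proof}.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:main} give the following.

\begin{corollary}
Let $l\in\{\lK,\KF,\DF,\SF\}$. Each of the following problems is \PSPACE-complete: whether $N_l(\varphi)\le k$, for $k$ fixed
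or given in binary; whether $N_l(\varphi)$ is finite; whether $N_l(\varphi)\le\aleph_0$; and whether $N_l(\varphi)=\kappa$, for
any fixed value $\kappa$ of $N_l$.
\end{corollary}

\section{The Proof of Theorem~\ref{thm:main}}\label{sec:proof}

For $\lD$ and $\lT$, one consistency test suffices, by Proposition~\ref{prp:K}. For the other logics,
$\capk(\kappa+\kappa')=\capk(\capk(\kappa)+\capk(\kappa'))$, so we can evaluate (\ref{eq:sum}) one type at a time. It therefore
suffices to show that the Counting Procedure returns $\capk(N(a))$ and runs in polynomial space.

\paragraph{We first prove that the procedure returns $\capk(N(a))$.}
The step ``Infinity'' is correct by the results that it quotes. In particular, in $\SF$ a type with finitely many completions is
complete. So let $l\ne\SF$ and let $N(a)$ be finite. Since $U_b$ is finite whenever $[b]$ is, every reachable type has finitely
many points. Let $W$ be the set of points whose types are reachable. It contains $U_a$ and all successors of its own points. Put
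\[
E=\sum_{b\text{ reachable}}(N(b)-1),
\]
so that there are $|W|-E$ reachable types. The set $W$ may be exponentially large even when $N(a)=1$, but $E$ is small.

\begin{lemma}\label{lem:excess}
If $l\ne\SF$ and $N(a)$ is finite, then $E\le(n+1)\log_2N(a)$.
\end{lemma}
\begin{proof}
Let $l$ be transitive. Then $W=U_a$, and $S(a^*)$ contains exactly one point of each reachable type. So $H=U_a\setminus S(a^*)$ has
$E$ elements. The type of a point of $H$ is incomplete and has finitely many points, so it is not recurrent, by
Proposition~\ref{prp:recurrent}.

Suppose that $x,y\in H$ have types $b,c$ and that $x$ sees $y$. Then $b\leadsto c$ and $\dia(c)\subseteq\dia(b)$. The inclusion is
strict, since equality would give $c\leadsto c$. So grouping the points of $H$ by the size of the set $\dia$ of their type divides $H$
into at most $n+1$ antichains. Let $A$ be one of them. For each $X\subseteq A$, the set $S(a^*)\cup X\up$ is admissible for $a$ and meets
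$A$ in exactly $X$. Hence $2^{|A|}\le N(a)$, and the bound follows.

Now let $l=\lK$, and let $b$ be $a$ or a reachable type. Adding any subset of $U_b\setminus S(b^*)$ to $S(b^*)$ gives an admissible set
for $b$. Therefore
\[
\sum_{c\,:\,b\leadsto c}(N(c)-1)=|U_b\setminus S(b^*)|\le\log_2N(b)\le N(b)-1 .
\]
Let $E_i$ be the sum of $N(b)-1$ over the types $b$ that end a $\leadsto$-path of length $i$ from $a$. The displayed inequalities give
$E_1\le\log_2N(a)$ and $E_{i+1}\le E_i$. There is no such path of length $d+1$, because it would be realized by points, and
$a\wedge\Diamond^{d+1}\top$ is inconsistent by Proposition~\ref{prp:K}. So $E\le E_1+\cdots+E_d\le n\log_2N(a)$.
\end{proof}

\begin{lemma}\label{lem:names}
If the step ``Refinement'' returns $k+1$, then $N(a)>k$. Otherwise, when it ends, taking $\Delta$-types is a bijection from $W$ onto the
reachable $\Delta$-types.
\end{lemma}
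\begin{proof}
The set $\Delta$ is a basis throughout, and the reachable $\Delta$-types are exactly the $\Delta$-types of the points of $W$. Their number
is $|W|-E$ at the start and never exceeds $|W|$. It grows in each round, since $e$ splits in two. So there are at most $E$ rounds. If
$N(a)\le k$, then $E<(n+1)\lambda$ by Lemma~\ref{lem:excess}, which proves the first claim.

Suppose that the loop ends because no $e$ and $f$ are left. Let $x,x'\in W$ have $\Delta$-type $e$, and let $x$ see a point of
$\Delta$-type $f$. Then $e\wedge\Diamond f$ is consistent, so $e\wedge\neg\Diamond f$ is not, and $x'$ also sees a point of $\Delta$-type
$f$. Thus equality of $\Delta$-types is a bisimulation on $W$, and so it is the identity.
\end{proof}

\begin{lemma}\label{lem:count}
In the step ``Count'', either $m=N(a)$ or $k<m\le N(a)$.
\end{lemma}
\begin{proof}
There are exactly $N(a)$ admissible sets, so $m\le N(a)$. Suppose that some admissible set $X$ is not counted. Since $X$ is closed,
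$X=U^{U_a\setminus X}$. Let $B\subseteq U_a$ be minimal with $X=U^B$. Then $|B|>\lambda$.

No $u\in B$ has a different member $u'$ of $B$ in $\{u\}\up$. For in that case every set $\{v\}\up$ that contains $u$ would contain $u'$,
and $u$ could be removed from $B$. Consequently, $U^{B'}\cap B=B\setminus B'$ for all $B'\subseteq B$, so the sets $U^{B'}$ are pairwise
distinct. They are closed and lie between $X$ and $U_a$, so they are admissible. Letting $B'$ range over the subsets of $\lambda$ fixed
elements of $B$ gives $m\ge2^\lambda>k$.
\end{proof}

By Lemmas~\ref{lem:names} and~\ref{lem:count}, the value returned is $\capk(N(a))$.

\paragraph{We now prove that the procedure runs in polynomial space.}
The basis $\Delta$ never has more than $n+(n+1)\lambda$ members, and each new member adds $O(|\Delta|)$ subformulas. So every formula that
is tested for consistency has polynomial size, and Theorem~\ref{thm:sat} applies. A $\Delta$-type is stored as a string of $|\Delta|$ bits,
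and we can cycle through all $\Delta$-types in polynomial space.

The relation $\leadsto$ between given types is decidable in polynomial time, and reachability is decidable in polynomial space, by Savitch's
theorem. The conditions in Lemma~\ref{lem:test} and in Propositions~\ref{prp:K}, \ref{prp:recurrent}, and~\ref{prp:K4}, and the condition of
the loop, consist of a fixed number of quantifiers over types, applied to these relations and to consistency tests. This accounts for the
first three steps.

In the last step, we represent each point of $U_a$ by its $\Delta$-type, as Lemma~\ref{lem:names} allows. A $\Delta$-type names a point of
$U_a$ exactly when its restriction $b$ to $\Sigma$ satisfies $a\leadsto b$. The point named $e$ sees the point named $f$ exactly when
$e\wedge\Diamond f$ is consistent. A set $B$ is a list of at most $\lambda$ names, so membership in $U^B$ is decidable in polynomial space. By
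cycling through the names, we can then decide whether $U^B$ is admissible and whether $U^B=U^{B'}$. Finally, we go through the lists $B$ in
lexicographic order, and count those for which $U^B$ is admissible and differs from $U^{B'}$ for every earlier list $B'$. We stop if the counter
reaches $k+1$.
\qed

\section{Variations and Other Considerations}\label{sec:variations}

\subsection{Counting with Fixed Points}

Consider the $\mu$-calculus \cite{BW} over arbitrary Kripke models, with the variables and the actions that occur in the input $\varphi$. Here
$|\varphi|$ is the length of $\varphi$. A completion is the set of all closed formulas that are true in some one pointed model of $\varphi$, and
$N_\mu(\varphi)$ is the number of completions. We use the following results.
\begin{itemize}
\item Every satisfiable formula has a finite model \cite{Koz}. Hence Lemma~\ref{lem:points} remains true.
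\item Satisfiability is \EXP-complete. It can be decided in time exponential in $|\varphi|$ for any conjunction of members, and negated members,
of the Fischer--Ladner closure of $\varphi$ \cite{EJ,FL}. This closure has $O(|\varphi|)$ members.
\item Every finite pointed model $u$ has a formula $\chi_u$ that holds exactly in the pointed models bisimilar to $u$ \cite{SI}.
\end{itemize}

\begin{theorem}\label{thm:mu}
The number $N_\mu(\varphi)$ is finite or $\cont$, and $\capk(N_\mu(\varphi))$ can be computed in exponential time, for $k$ in binary. Deciding
whether $N_\mu(\varphi)\le k$, and deciding whether $N_\mu(\varphi)$ is finite, are \EXP-complete.
\end{theorem}
\begin{proof}
Let $\Sigma$ consist of $P$ and the modal formulas of the closure, with $[\alpha]\psi$ replaced by $\langle\alpha\rangle\neg\psi$, and let
$n=|\Sigma|$. Define types as before, with satisfiability in place of consistency. A type decides every formula of the closure. Indeed, a play of
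the evaluation game \cite{BW} stays at its state until it meets a literal or a modal formula, and from there the winner is given by the truth
value of that formula. So the winner at a state depends only on the type of the state. In particular, (\ref{eq:sum}) holds.

For each action $\alpha$, define $\leadsto_\alpha$, support, $U_{a,\alpha}$, and admissible sets as for $\lK$. Let $\leadsto$ be the union of the
$\leadsto_\alpha$. This graph can be built in exponential time. A new state with the valuation of $a$ has type $a$ exactly when, for each $\alpha$,
the types of its $\alpha$-successors support $a$ for $\alpha$. So the points of type $a$ correspond to the choices of one admissible set for each
action.

Suppose that $a\leadsto_\alpha b$ and that $b$ has at least $m$ points, where $m$ is finite. Fix one point of each other type $c$ with
$a\leadsto_\alpha c$. Adding any nonempty set of the $m$ points gives an admissible set, so $a$ has at least $2^m-1$ points. Hence
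$|[a]|\ge|[b]|$, and the inequality is strict if $2\le|[b]|<\aleph_0$. It follows that a type on a $\leadsto$-cycle has either one point or
infinitely many.

Call $b$ \emph{rigid} if, for each $\alpha$, no proper subset of $\{c\mid b\leadsto_\alpha c\}$ supports $b$ for $\alpha$. This can be checked by
deleting one element at a time. Let $G$ consist of $a$ and the types reachable from it. Then $a$ is complete if and only if all types of $G$ are
rigid. For a type that is not rigid has two points, and then so has $a$. Conversely, if all are rigid, then equality of types is a bisimulation on
their points. So we can mark the complete types in exponential time.

If an incomplete type of $G$ lies on a cycle, then $[a]$ is infinite, and so some $U_{a,\alpha}$ is infinite. Take a fresh copy of a point
$w\in[a]$, and give it, as further $\alpha$-successors, any set of points of $U_{a,\alpha}$ that $w$ does not see by $\alpha$. The result has type
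$a$, and the formulas $\langle\alpha\rangle\chi_u$ distinguish the choices. So $N_\mu(a)=\cont$.

Otherwise the incomplete types of $G$ form an acyclic graph. By induction along this graph, each of them has finitely many points, and we compute
$\capk(N_\mu(b))$ in the same order. If a successor of $b$ has more than $k$ points, then so has $b$. If none has, then we know how many points of
each type the sets $U_{b,\alpha}$ contain. For each $\alpha$, some admissible set has at most $n$ points, and its supersets in $U_{b,\alpha}$ are
admissible. So $N_\mu(b)>k$ if some $U_{b,\alpha}$ has more than $n+\lambda$ points. In the remaining case, we count the admissible sets among the at
most $2^{n+\lambda}$ subsets of each $U_{b,\alpha}$, and multiply over the actions.

For hardness, use the map $\varphi\mapsto\varphi'$ for $\lK$ from the proof of Theorem~\ref{thm:hard}. We relativize all modalities to $q$, and we
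label the added edges with an action of $\varphi$, which we may assume to exist.
\end{proof}

\subsection{More Logics}

Our upper bounds depend on the freedom to add successors and to place new states below old ones. Some such property is needed, even for $k=1$, as a
standard coding of the halting problem shows.

\begin{proposition}
There is a normal modal logic whose provability problem is \coNP-complete and for which it is undecidable whether a variable-free formula is complete.
\end{proposition}
\begin{proof}
Let $\mathcal W$ consist of all infinite binary words with at most two ones, and of the words $10^i10^t10^\omega$, with $i,t\ge1$, such that the $i$-th
Turing machine halts on empty input after exactly $t$ steps. This set is closed under suffixes, and its finite prefixes can be recognized in polynomial
time. For $w\in\mathcal W$, let the frame $F_w$ be an infinite path $s_0,s_1,\ldots$ with one further state, which has no successors and is seen by $s_j$
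exactly when $w_j=1$. Consider the logic of all the frames $F_w$.

A formula $\varphi$ is consistent exactly when it is satisfiable at a state without successors or at $s_0$ in some $F_w$. The latter depends only on the
first $\md(\varphi)$ letters of $w$, and on the valuation within that distance. So consistency is in \NP, and it is \NP-hard already for propositional
formulas.

At $s_0$, the formula $\Diamond^{j+1}\Box\bot$ says that $w_j=1$. So different words have different variable-free theories, and there is a variable-free
formula $\varphi_i$, computable from $i$, which says that the word begins with $10^i1$. There are two such words in $\mathcal W$ if the $i$-th machine
halts, and there is one otherwise. So $\varphi_i$ is complete if and only if that machine does not halt.
\end{proof}

We have not treated multi-agent logics with frame conditions, or logics with symmetric accessibility. Lemma~\ref{lem:ext} is the step that would have to be
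reconsidered first, since under symmetry a new state changes what the old states see.

\end{document}
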